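# A Short Proof of the Greedy Guarantee for Non-submodular Maximization subject to a Matroid Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

Gatmiry and Gomez-Rodriguez proved that, on a matroid of rank $r$, the greedy algorithm attains a fraction $\frac{0.4\gamma^2}{\sqrt{\gamma r}+1}$ of the maximum of a nondecreasing set function with submodularity ratio $\gamma$. Their proof and a recent sharper one by Zhang et al. both follow the algorithm from step to step and solve a recurrence. In this paper, we show that it is enough to examine the algorithm once, at the first step whose gain is small. This proves the theorem in a few lines, for every rank and with $0.5$ in place of $0.4$. With one more lemma, the same argument gives the factor $\frac{0.25\gamma^2}{\sqrt{\gamma(1-\gamma)r}+1}$, whose order is known to be optimal when $\gamma r\ge 1$.

## 1 Introduction

Many selection problems, such as choosing features, sensors or experiments, ask for a feasible set that maximizes a nondecreasing set function. For submodular functions, the behavior of the greedy algorithm is classical. It attains a fraction $1-1/e$ of the optimum under a cardinality constraint (Nemhauser et al., 1978) and a fraction $1/2$ under a matroid constraint (Fisher et al., 1978).

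For functions that are not submodular, Das and Kempe (2011) introduced the submodularity ratio $\gamma$ and proved the factor $1-e^{-\gamma}$ under a cardinality constraint. On general matroids, Chen et al. (2018) obtained $(1+1/\gamma)^{-2}$ for a randomized variant of the algorithm. For the standard algorithm, the main theorem of Gatmiry and Gomez-Rodriguez (2018) gives $\frac{0.4\gamma^2}{\sqrt{\gamma r}+1}$ on matroids of rank $r\ge3$. Recently, Feldman and Ward (2026) showed that the standard algorithm has no constant factor for any $\gamma<1$. Zhang et al. (2026) then sharpened the guarantee and determined the worst case up to an absolute constant.

In both proofs of the guarantee, the gain of each step is bounded in terms of the whole history of the run, and the resulting recurrence must then be solved. Our contributions are as follows:

1. We prove the theorem of Gatmiry and Gomez-Rodriguez, with a better constant, without any recurrence. The proof uses the exchange axiom, the pigeonhole principle and the definition of $\gamma$ (Theorem 1).
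2. We show that the same argument gives the order-optimal guarantee of Zhang et al., and lowers their constant from $14$ to $4$ (Theorem 2).

For completeness, we also derive the other guarantee of Gatmiry and Gomez-Rodriguez, which concerns generalized curvature (Theorem 4).

**Notation.** The ground set $\mathcal V$ is finite. For a set function $F$, we write $\rho_\Omega(\mathcal A)=F(\mathcal A\cup\Omega)-F(\mathcal A)$ and abbreviate $\rho_{\{v\}}$ to $\rho_v$. Thus $\rho_v(\mathcal A)=0$ when $v\in\mathcal A$.

## 2 Preliminaries

This section recalls matroids and the two classes of functions we consider. Throughout, $F$ is nondecreasing and $F(\emptyset)\ge0$, which includes the usual normalization $F(\emptyset)=0$.

**Definition 1.** A *matroid* $\mathcal M=(\mathcal V,\mathcal I)$ is a nonempty family $\mathcal I$ of subsets of $\mathcal V$, called independent sets, with two properties:

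- *Heredity:* every subset of an independent set is independent.
- *Exchange:* if $\mathcal X,\mathcal Y\in\mathcal I$ and $|\mathcal Y|>|\mathcal X|$, then $\mathcal X\cup\{v\}\in\mathcal I$ for some $v\in\mathcal Y\setminus\mathcal X$.

All maximal independent sets have the same size $r$, the *rank*. We assume $r\ge1$.

**Definition 2.** For $0<\gamma\le1$, the function $F$ is *$\gamma$-weakly submodular* if

$$
\gamma\,\rho_\Omega(\mathcal A)\le\sum_{v\in\Omega}\rho_v(\mathcal A)\qquad\text{for all }\mathcal A,\Omega\subseteq\mathcal V. \tag{1}
$$

The largest such $\gamma$ is the submodularity ratio. We leave out $\gamma=0$, where the guarantees only say that $F\ge0$.

**Definition 3.** For $0\le\alpha<1$, the function $F$ is *$\alpha$-submodular* if $(1-\alpha)\rho_v(\mathcal B)\le\rho_v(\mathcal A)$ for all $v\in\mathcal V$ and $\mathcal A\subseteq\mathcal B\subseteq\mathcal V$. The smallest such $\alpha$ is the generalized curvature.

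## 3 Approximation Guarantees

We compare $OPT=\max_{\mathcal A\in\mathcal I}F(\mathcal A)$ with the value reached by the following algorithm.

> **Algorithm 1 (Greedy).** Start from $\mathcal S_0=\emptyset$. At step $i=1,\dots,r$, call an item $v\notin\mathcal S_{i-1}$ *available* if $\mathcal S_{i-1}\cup\{v\}\in\mathcal I$. Choose an available item $s_i$ with the largest gain $\rho_{s_i}(\mathcal S_{i-1})$, breaking ties arbitrarily, and set $\mathcal S_i=\mathcal S_{i-1}\cup\{s_i\}$. Return $\mathcal S=\mathcal S_r$.

Write $G=F(\mathcal S)$ and $d_i=F(\mathcal S_i)-F(\mathcal S_{i-1})$, and set $d_{r+1}=0$. The gains $d_i$ are nonnegative and sum to at most $G$. By heredity, an available item was also available at every earlier step. Hence

$$
\rho_v(\mathcal S_{i-1})\le d_i\qquad\text{if $v$ is available at step $i$ or at a later step.} \tag{2}
$$

### 3.1 $\gamma$-weakly submodular functions

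The following statement contains the main theorem of Gatmiry and Gomez-Rodriguez.

**Theorem 1.** *Let $\mathcal M$ be a matroid of rank $r$ and let $F$ be $\gamma$-weakly submodular. Then the greedy set $\mathcal S$ satisfies*

$$
F(\mathcal S)\ \ge\ \frac{\gamma^2}{2\sqrt{\gamma r}+1+\gamma^2}\,OPT\ \ge\ \frac{0.5\,\gamma^2}{\sqrt{\gamma r}+1}\,OPT.
$$

*Proof.* Since $F$ is nondecreasing, some optimal set $\mathcal T$ has $r$ items. Number them backwards: for $i=r,\dots,1$, the $i$ items not yet numbered form an independent set larger than $\mathcal S_{i-1}$, so one of them is available at step $i$. Call it $o_i$.

Let $x=\sqrt{\gamma r}$, and let $t\ge0$ be the first index with $d_{t+1}\le G/x$. The first $t$ gains each exceed $G/x$ and sum to at most $G$, so $t<x$. We bound the gain of each $o_i$ at the single set $\mathcal S_t$.

If $i>t$, then (2) gives

$$
\rho_{o_i}(\mathcal S_t)\le d_{t+1}\le G/x. \tag{3}
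$$

If $i\le t$, then $\Omega=\{s_i,\dots,s_t,o_i\}$ has at most $x+1$ items, all available at step $i$, and $\mathcal S_{i-1}\cup\Omega=\mathcal S_t\cup\{o_i\}$. By monotonicity, (1) and (2),

$$
\gamma\,\rho_{o_i}(\mathcal S_t)\le\gamma\,\rho_\Omega(\mathcal S_{i-1})\le(x+1)\,d_i. \tag{4}
$$

Now apply (1) to $\mathcal T$ and add up (3) and (4):

$$
\gamma^2(OPT-G)\le\gamma^2\rho_{\mathcal T}(\mathcal S_t)\le\gamma\sum_{i=1}^r\rho_{o_i}(\mathcal S_t)\le(x+1)G+\frac{\gamma r}{x}\,G=(2x+1)G.
$$

This is the first inequality of the theorem. The second follows from $\gamma\le1$. ∎

**Remarks.** The proof relates to the earlier ones as follows.

(i) Pairing optimal items with greedy steps is a standard device in greedy analyses on matroids. The split of $\mathcal T$ into early and late items and the estimate behind (4) are due to Gatmiry and Gomez-Rodriguez (2018, Appendix A). They also appear in Zhang et al. (2026, Lemmas 4.2 and 4.3). What we add is the stopping rule, which makes $t$ and $d_{t+1}$ small at the same time and so ends the proof at once.

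(ii) Gatmiry and Gomez-Rodriguez continue from that estimate by showing that $OPT-F(\mathcal S_t)$ contracts geometrically, at a rate that must be consistent with all earlier steps. This takes a comparison with a geometric series, logarithmic estimates, an optimization of the rate and a numerical bound that uses $r\ge3$. None of these steps is needed here.

(iii) Zhang et al. continue by proving, for every $t$ and with $B_\gamma=2-\gamma+\gamma^2$, that

$$
\gamma^2OPT\le B_\gamma F(\mathcal S_t)+\sum_{j<t}F(\mathcal S_j)+\gamma(r-t)d_{t+1}.
$$

This is a second-order recurrence in the sums $\sum_{j<t}F(\mathcal S_j)$, which they resolve in a separate lemma (their Lemmas 4.4 and 4.5). Our proof uses neither these sums nor that lemma. Their additional work yields the factor $\gamma^2/(B_\gamma+\sqrt{\gamma(r-1)})$, about twice that of Theorem 1 when $\gamma r$ is large.

### 3.2 Submodularity ratio close to one

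Theorem 1 still depends on $r$ when $\gamma=1$. The same stopping rule removes this defect once (4) is sharpened.

**Theorem 2.** *Under the assumptions of Theorem 1,*

$$
F(\mathcal S)\ \ge\ \frac{\gamma^2}{2\sqrt{e\gamma(1-\gamma)r}+e+\gamma^2}\,OPT\ \ge\ \frac{0.25\,\gamma^2}{\sqrt{\gamma(1-\gamma)r}+1}\,OPT.
$$

*Proof.* We replace (4) by the following lemma, proven in Appendix A.

**Lemma 3.** *For every item $v$, all $0\le j\le t\le r$ and every integer $L\ge1$,*

$$
\gamma^L\rho_v(\mathcal S_t)\le\rho_v(\mathcal S_j)+\frac{t-j}{L}\,d_{j+1}.
$$

Repeat the proof of Theorem 1 with $x=\sqrt{L\gamma^Lr}$. Both $t<x$ and (3) hold for any $x>0$. For $i\le t$, the lemma with $j=i-1$ and (2) give $\gamma^L\rho_{o_i}(\mathcal S_t)\le(1+x/L)d_i$. Adding up as before,

$$
\gamma^{L+1}(OPT-G)\le\Big(1+\frac xL+\frac{\gamma^Lr}{x}\Big)G=\Big(1+\frac{2x}{L}\Big)G.
$$

After division by $\gamma^{L-1}$, this reads

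$$
\gamma^2(OPT-G)\le\left(\frac1{\gamma^{L-1}}+2\sqrt{\frac{\gamma r}{L\gamma^{L-1}}}\right)G. \tag{5}
$$

If $\gamma=1$, letting $L\to\infty$ gives the classical bound $OPT\le2G$, which implies the claim.

If $\gamma<1$, take $L=\lfloor1/(1-\gamma)\rfloor$, so that $\frac{L-1}{L}\le\gamma<\frac{L}{L+1}$. The left inequality gives $\gamma^{L-1}\ge1/e$. The function $u^{L-1}(1-u)$ decreases on $[\frac{L-1}{L},1]$, so the right inequality gives

$$
L\gamma^{L-1}(1-\gamma)\ge\Big(\frac{L}{L+1}\Big)^L\ge\frac1e.
$$

Hence the bracket in (5) is at most $e+2\sqrt{e\gamma(1-\gamma)r}$, which proves the first inequality. The second holds because $e+1<4$ and $2\sqrt e<4$. ∎

**Remarks.** The order of this guarantee is due to Zhang et al. (2026, Theorem 1.1), and Lemma 3 plays the role of their Lemma 4.9. For $r\ge2$, put $\Phi=\gamma^2/(B_\gamma+\sqrt{\gamma(1-\gamma)(r-1)})$. They show that the worst-case ratio of the greedy algorithm lies between $\max\{\gamma/r,\Phi/14\}$ and $20\max\{\gamma/r,\Phi\}$. Since $B_\gamma\ge7/4$ and $\gamma(1-\gamma)\le1/4$, the factor in Theorem 2 is at least $\Phi/4$. By their upper bound, it is optimal up to an absolute constant whenever $\gamma r\ge1$.

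### 3.3 $\alpha$-submodular functions

The numbering of $\mathcal T$ also gives the rank-independent guarantee of Gatmiry and Gomez-Rodriguez. The computation below is theirs.

**Theorem 4.** *If $F$ is $\alpha$-submodular, then on any matroid the greedy set satisfies $F(\mathcal S)\ge OPT/\big(1+\frac1{1-\alpha}\big)$.*

*Proof.* Take $o_1,\dots,o_r$ as in the proof of Theorem 1. By monotonicity, Definition 3 and (2),

$$
OPT-G\le\sum_{i=1}^r\rho_{o_i}\big(\mathcal S\cup\{o_1,\dots,o_{i-1}\}\big)\le\sum_{i=1}^r\frac{\rho_{o_i}(\mathcal S_{i-1})}{1-\alpha}\le\sum_{i=1}^r\frac{d_i}{1-\alpha}\le\frac{G}{1-\alpha}.\qquad∎
$$

## 4 Conclusions

The greedy guarantee for weakly submodular functions on a matroid can be read off from one prefix of the run. When the gain first falls to $G/x$ or below, the late optimal items have total marginal gain at most $rG/x$, and the early ones at most $(x+1)G/\gamma$. Balancing these two quantities produces the term $\sqrt{\gamma r}$. A natural question for future work is the exact leading constant of the worst-case ratio as $r\to\infty$ with $\gamma$ fixed.

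## References

L. Chen, M. Feldman and A. Karbasi. Weakly submodular maximization beyond cardinality constraints: Does randomization help greedy? In *ICML*, 2018. arXiv:1707.04347.

A. Das and D. Kempe. Submodular meets spectral: Greedy algorithms for subset selection, sparse approximation and dictionary selection. In *ICML*, 2011.

M. Feldman and J. Ward. On maximizing a weakly submodular function over a matroid constraint via the greedy algorithm. arXiv:2609.05008, 2026.

M. L. Fisher, G. L. Nemhauser and L. A. Wolsey. An analysis of approximations for maximizing submodular set functions II. *Mathematical Programming Studies*, 8:73–87, 1978.

K. Gatmiry and M. Gomez-Rodriguez. Non-submodular function maximization subject to a matroid constraint, with applications. arXiv:1811.07863, 2018.

G. L. Nemhauser, L. A. Wolsey and M. L. Fisher. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming*, 14:265–294, 1978.

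Q. Zhang, S. Fu, S. Chen, C. Qian and D. Tao. When weak submodularity meets matroids: How does standard greedy behave? arXiv:2610.26967, 2026.

## A Proof of Lemma 3

This lemma is used only for Theorem 2.

For $j\le p\le t$, apply (1) at $\mathcal S_j$ to $\Omega=\{s_{j+1},\dots,s_p,v\}$. We have $\rho_\Omega(\mathcal S_j)=\rho_v(\mathcal S_p)+d_{j+1}+\dots+d_p$. By (2), each of $s_{j+1},\dots,s_p$ has gain at most $d_{j+1}$ at $\mathcal S_j$. Therefore

$$
\gamma\,\rho_v(\mathcal S_p)\le\rho_v(\mathcal S_j)+\sum_{q=j}^{p-1}\big(d_{j+1}-\gamma d_{q+1}\big). \tag{6}
$$

We use induction on $L$, for all $j\le t$ at once. The case $L=1$ follows from (6) with $p=t$.

For $L\ge2$, let $p$ be the first index in $\{j,\dots,t-1\}$ with $\gamma d_{p+1}\le\frac{L-1}{L}d_{j+1}$, and let $p=t$ if there is none. Every summand in (6) is then at most $d_{j+1}/L$, so

$$
\gamma\,\rho_v(\mathcal S_p)\le\rho_v(\mathcal S_j)+\frac{p-j}{L}\,d_{j+1}.
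$$

The induction hypothesis for the pair $p\le t$, multiplied by $\gamma$, gives

$$
\gamma^L\rho_v(\mathcal S_t)\le\gamma\,\rho_v(\mathcal S_p)+\frac{t-p}{L-1}\,\gamma d_{p+1}\le\gamma\,\rho_v(\mathcal S_p)+\frac{t-p}{L}\,d_{j+1}.
$$

The last step uses the choice of $p$ when $p<t$, and is trivial when $p=t$. Substituting the first of these two bounds into the second proves the lemma. ∎
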